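# The Limits of Estimation from Count-HLL Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ting's Count-HLL sketch stores distinct counts for many labels in $d$ rows of $w$ shared registers. We ask how much more can be extracted from it than its composite likelihood estimator extracts.

For pointwise queries, we settle the open question of asymptotic efficiency in the Poisson model. The estimator is not efficient. However, if the queried label averages at least 10 items per row, its asymptotic variance is within a factor $1.9352\,(1+4/(w-1))$ of optimal, whatever the other counts are. Examples approach the factor $\pi^2/2-3=1.9348\ldots$

For unions of at least $d$ items in the aggregate construction, with a fixed number $\rho$ of labels per column, far larger gains are possible. Given the list of labels and $w\ge(\ln d)^5$, the minimax relative error over all unions is $d^{-1/(2\max\{1,\,e^\rho-1\})}$ up to logarithmic factors. The rate $d^{-1/2}$ is thus attainable exactly when $\rho\le\ln 2$. Without the list, as $w\to\infty$, 10% error on $k$-label unions of at most $N$ items requires depth $\exp(\Omega(k^{2/7}))$, and depth $\exp(O(k^{1/3}))\ln\ln N$ suffices. The existing estimator needs depth $\Omega(e^{\rho k})$.

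## KEYWORDS

Distinct counting, HyperLogLog, Fisher information, Minimax rates, Population recovery

## 1 INTRODUCTION

A system that reports distinct counts for billions of labels cannot afford a HyperLogLog (HLL) sketch [6] for each one. Count-HLL [14] lets labels share registers. To answer a query, it treats the other labels as background noise, estimates the noise distribution from the sketch, and maximizes a composite marginal likelihood. For a union of labels, it first merges their registers in each row.

This procedure discards information in two places. First, a system that has the list of labels can recompute every collision, so the noise need not be anonymous. Second, a merged register is spoiled as soon as one of its components is. Ting [14, §8] leaves open whether the estimator is asymptotically efficient.

We measure both losses. For a single label with at least 10 items per row in a wide sketch, the worst-case loss is a factor of 1.935 in variance, to three decimal places (Theorems 3 and 4, in the Poisson model). No estimator can halve the depth, even if it is told the rate of every other label.

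For unions, the loss is exponential. Merging $k$ labels requires depth exponential in $k$ (Theorem 8). With the label list, the depth need not depend on $k$, and we find the optimal error exponent at every load $\rho$ (Theorem 5). That exponent is $1/2$ up to $\rho=\ln2$, about $0.29$ at $\rho=1$, and about $0.08$ at $\rho=2$. At every load where Count-HLL is smaller than separate HLL sketches, the rate $d^{-1/2}$ therefore fails for some unions. Without the list, the required depth in a wide sketch is a stretched exponential in $k$ (Theorems 9 and 11). Our bounds on its exponent, $2/7$ and $1/3$, do not match.

### 1.1 Related Work

Likelihood estimation for unshared HLL sketches is studied by Ertl [5], and their Fisher information by Pettie and Wang [11]. Register sharing appears in virtual HLL [16]. Zhou [17] derives a likelihood estimator for that sketch and gives empirical evidence that little can be gained. The empirical background distribution comes from Ting's work on CountMin [13]. For additive counters, decoding all labels together is the idea behind Counter Braids [8]. We know of no earlier efficiency bound or minimax rate for Count-HLL. The closest statement is the informal impossibility example in [14, §4.5.2].

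Our results on unions draw on population recovery [3, 9], in which a distribution on bit strings is estimated from corrupted samples. Polyanskiy, Suresh and Wu [12] found the optimal rate under erasures, with a transition at erasure probability $1/2$. They, and independently De, O'Donnell and Servedio [1], found cube-root exponential bounds under bit flips. The exponent in Theorem 5 is the one in [12], and our analytic lemmas adapt the methods of these two papers.

Their lower bounds do not transfer directly, because a row of the sketch can expose as many items as there are queried labels. The sharp erasure bound in [12] is stated for dimension polynomial in the inverse error, and we need polylogarithmic dimension (Lemma 7). Without the label list, the items in a row also share a bounded amount of noise. This is where the exponent $2/7$ comes from.

### 1.2 The Estimation Problem

There are $L$ labels, and label $\ell$ has a finite, possibly empty set $\mathcal X_\ell$ of items. A query $Q$ is a set of labels, and its answer is $n_Q=|\bigcup_{\ell\in Q}\mathcal X_\ell|$. Labels not in $Q$ are *outside* labels.

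In row $r$, label $\ell$ is hashed to a uniform column $h_r(\ell)$. An item with label $\ell$ receives a uniform row $r$ and a value $V\geq 1$ with
$$P(V>v)=u_v:=2^{-v}.$$
It is sent to register $(r,h_r(\ell))$. Each register stores the largest value sent to it, or 0 if there is none. The *pointwise construction* draws the row and value independently for each (item, label) pair. The *aggregate construction* draws them once per item. Registers of queried labels are *signal registers*.

We distinguish three classes of estimators. All may be randomized and may depend on $d,w,L$.

- A *joint* estimator sees the sketch and $h_r(\ell)$ for every label.
- A *local* estimator sees the sketch and $h_r(\ell)$ only for $\ell\in Q$.
- A *merging* estimator is a local estimator that uses the signal registers of each row only through their maximum. The procedure in [14, §4.6] is of this kind.

An estimator has *accuracy* $\varepsilon$ on a class of inputs if $P(|\hat n-n_Q|\le\varepsilon n_Q)\ge2/3$ for every input in the class.

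## 2 OVERVIEW

Appendix A lists the symbols, and Appendix B states the standard statistical facts we use.

### 2.1 Pointwise overview

Composite likelihood treats a signal register as a draw from a mixture over noise levels. Joint estimation does almost as well as an oracle that reveals the noise level of each register. The question is therefore how much Fisher information mixing can destroy. We bound the information of the mixture from below by a linear functional of the mixing distribution. This reduces the comparison to a function of one variable.

### 2.2 Aggregation overview

To estimate a union, it suffices to estimate the fraction of rows in which no queried label has a value above some level $v$. A joint estimator knows which registers are contaminated and can treat them as erased. A local estimator must treat contamination as false positives, which are much harder to undo.

### 2.3 Asymptotics and assumptions

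Hashes are fully random and registers do not overflow. Section 3 uses the Poisson model, as in [5, 11]. The sizes $|\mathcal X_\ell|$ are independent $\mathrm{Poisson}(d\lambda_\ell)$ variables, and the target is the rate of the queried label. There $L$, $w\ge2$ and the rates $\lambda_\ell>0$ are fixed while $d\to\infty$.

Sections 4 and 5 concern fixed data sets with arbitrary overlap. There $L=\lfloor\rho w\rfloor$ for a fixed $\rho>0$, as in the width increasing regime of [14]. Constants in those sections may depend on $\rho$.

## 3 POINTWISE QUERIES

Label 0 is queried and has rate $\lambda$. The total rate of the other labels in any given column is distributed as
$$B=\sum_{\ell\ne0}\lambda_\ell\xi_\ell,\qquad \xi_\ell\ \text{i.i.d. Bernoulli}(1/w).$$
For $v\ge0$, a non-signal register has cdf $\Phi(v)=\mathbb E e^{-Bu_v}$, and a signal register has cdf $F_v=e^{-\lambda u_v}\Phi(v)$.

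### 3.1 Two Fisher informations

Put $\phi_v=\Phi(v-1)/\Phi(v)$, with $\phi_0=0$, and $r_v=e^{-\lambda u_v}\phi_v$. A signal register equals $v$ with probability $f_v=F_v(1-r_v)$. Its score for $\lambda$ is
$$s_v=-u_v+\frac{u_vr_v}{1-r_v}.\tag{1}$$
Since $-\partial_\lambda s_v=u_v^2r_v/(1-r_v)^2$, its Fisher information is
$$I_{\rm marg}=\sum_{v\ge1}u_v^2\,\frac{F_vr_v}{1-r_v}=\sum_{v\ge1}u_v^2\,\frac{F_vF_{v-1}}{F_v-F_{v-1}}.\tag{2}$$
This is a discrete form of the hazard rate formula of Efron and Johnstone [4]. If the total rate is a constant $b$, then (2) becomes the decreasing function
$$I(b)=\sum_{v\ge1}u_v^2\sum_{m\ge2}e^{-mbu_v}.\tag{3}$$
An oracle that reveals $B$ thus gives information $I_{\rm orac}=\mathbb E\, I(\lambda+B)$.

Let $\hat N_{c\ell}$ be the composite likelihood estimator of [14, §4.2]. It replaces $\Phi$ by the empirical cdf of the non-signal registers. The following lemma, proved in Appendix C, shows that this replacement costs little.

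**Lemma 1 (Composite likelihood variance).** *We have $\sqrt d(\hat N_{c\ell}/d-\lambda)\rightsquigarrow N(0,\sigma_{c\ell}^2)$, where*
$$1-\frac2{w-1}\le I_{\rm marg}\,\sigma^2_{c\ell}\le1+\frac4{w-1}.$$

The rows, together with their label hashes, are i.i.d. observations from a smooth model whose parameters are all the rates. Let $\mathcal I$ be its Fisher information matrix. The optimal asymptotic variance of a joint estimator is $\sigma_*^2=(\mathcal I^{-1})_{00}$, and it is attained (Appendix B.1).

**Lemma 2 (Joint estimation nearly matches the oracle).** $1\le I_{\rm orac}\,\sigma_*^2\le w/(w-1)$.

*Proof.* Given the hashes, registers are independent. A nonempty column with total rate $b$ contributes $I(b)(\sum_{\ell\text{ in the column}}a_\ell)^2$ to $a^\top\mathcal Ia$. Each label is alone in its column with positive probability, so $\mathcal I$ is positive definite, and $1/\sigma_*^2=\min_{a_0=1}a^\top\mathcal Ia$.

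Let $a_0=1$ and $A=\sum_{\ell\ne0}a_\ell\xi_\ell$. Note that $A=0$ when $B=0$. Since $I$ is decreasing,
$$\begin{aligned}a^\top\mathcal Ia&=\mathbb E\,I(\lambda+B)(1+A)^2+(w-1)\,\mathbb E[I(B)A^2;\,B>0]\\&\ge\mathbb E\,I(\lambda+B)\big[(1+A)^2+(w-1)A^2\big].\end{aligned}$$
The bracket is always at least $1-1/w$. In the other direction, $A=0$ gives $a^\top\mathcal Ia=I_{\rm orac}$. □

### 3.2 A limit on all estimators

**Theorem 3 (Near efficiency).** *In the Poisson model for the pointwise construction, suppose $\lambda\ge10$. For every $w\ge2$ and all other rates,*
$$\sigma^2_{c\ell}\le1.9352\Big(1+\frac4{w-1}\Big)\sigma_*^2 .$$
*The same holds with $\sigma_*^2$ replaced by $1/I_{\rm orac}$, the optimal variance when all other rates are known.*

*Proof.* By Lemmas 1 and 2, it suffices to show $I_{\rm orac}\le1.9352\,I_{\rm marg}$. For $0<x<y$,
$$\frac{xy}{y-x}-\frac{16x-y}{9}=\frac{(y-4x)^2}{9(y-x)}\ge0.$$
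Apply this in (2) with $x=F_{v-1}$ and $y=F_v$. Using $16u_v^2=4u_{v-1}^2$ gives
$$I_{\rm marg}\ge\frac13\sum_{v\ge0}u_v^2F_v=\mathbb E\,M(\lambda+B),\qquad M(b):=\frac13\sum_{v\ge0}u_v^2e^{-bu_v}.\tag{4}$$
It remains to bound $I(b)/M(b)$ for $b\ge10$.

Let $R(b)=\sum_{v\in\mathbb Z}(b2^{-v})^2e^{-b2^{-v}}$. Poisson summation gives
$$R(b)\ln2=\sum_{j\in\mathbb Z}\Gamma(2+iy_j)\,b^{-iy_j},\qquad y_j=2\pi j/\ln2.$$
We have $|\Gamma(2+iy)|^2=(1+y^2)\pi y/\sinh(\pi y)$. Hence the terms $j=\pm1$ each have modulus below $4.51\cdot10^{-5}$, and the terms with $|j|\ge2$ total less than $10^{-9}$. So $|R(b)\ln2-1|\le9.1\cdot10^{-5}$ for every $b>0$.

By (3), $b^2I(b)\le\sum_{m\ge2}R(mb)/m^2$. For $b\ge10$, the terms of $R(b)$ with $v<0$ total less than $10^{-6}$, so $3b^2M(b)\ge R(b)-10^{-6}$. Therefore
$$\frac{I(b)}{M(b)}\le3\Big(\frac{\pi^2}6-1\Big)\frac{1+9.1\cdot10^{-5}}{1-9.2\cdot10^{-5}}<1.9352.\qquad\square$$

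Some lower limit on $\lambda$ is needed. Fix $w\ge4$ and $L\ge2$, set the other rates to 1, and let $\lambda\to0$. Then $I_{\rm orac}\ge P(B=0)I(\lambda)\to\infty$. Meanwhile $F_v-F_{v-1}=\Omega(u_v)$, so $I_{\rm marg}$ stays bounded.

### 3.3 A matching example

The inequality behind (4) is tight when $F_v=4F_{v-1}$. This suggests a background whose density is proportional to $b$ over many scales.

**Theorem 4 (Inefficiency).** *In the same model, for all $\lambda,\delta>0$ there is a $\rho$ with the following property. For every sufficiently large $w$, some choice of $\lfloor\rho w\rfloor$ other rates gives*
$$\sigma^2_{c\ell}\ge(\pi^2/2-3-\delta)\,\sigma_*^2.$$

*Proof.* First let $B$ be Gamma distributed with shape 2 and scale $\theta$, so that $\mathbb Ee^{-uB}=(1+\theta u)^{-2}$. Then $1/F_{v-1}-1/F_v\ge2\theta u_v+3\theta^2u_v^2$. As $\theta\to\infty$, (2) gives
$$\theta^2I_{\rm marg}\le\sum_{v\ge1}\frac{\theta u_v}{2+3\theta u_v}\le\frac13\log_2\theta+O(1).$$
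By (3),
$$\theta^2I_{\rm orac}=\sum_{v\ge1}\sum_{m\ge2}e^{-m\lambda u_v}\Big(m+\frac1{\theta u_v}\Big)^{-2}.$$
The inner sum tends to $\pi^2/6-1$ uniformly over $\sqrt{\ln\theta}\le v\le\log_2\theta-\sqrt{\ln\theta}$. Hence $\liminf_{\theta\to\infty} I_{\rm orac}/I_{\rm marg}\ge\pi^2/2-3$.

Now fix a large $\theta$. To realize this background with labels, define $x(y)$ by $\int_{x(y)}^\infty2e^{-z/\theta}\,dz/z=y$. Set $\lambda_\ell=x(\ell/w)$ for $1\le\ell\le\rho w$. As $w\to\infty$,
$$\mathbb Ee^{-uB}=\prod_\ell\Big(1-\frac{1-e^{-u\lambda_\ell}}w\Big)\to\exp\Big(-\int_0^\rho(1-e^{-ux(y)})\,dy\Big).$$
As $\rho\to\infty$, the integral tends to $\int_0^\infty(1-e^{-uz})\,2e^{-z/\theta}\,dz/z=2\ln(1+\theta u)$. So $B$ converges weakly to the Gamma law.

In each of $I_{\rm marg}$ and $I_{\rm orac}$, the $v$th term is continuous under weak convergence and is at most $u_v/\lambda$. Both informations therefore converge. Lemmas 1 and 2 complete the proof. □

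## 4 AGGREGATIONS WITH THE LABEL LIST

We turn to the aggregate construction. Call a register *clean* if no outside label is hashed to it. About a fraction $e^{-\rho}$ or more of the registers are clean, and a joint estimator knows which ones.

**Theorem 5 (Minimax rate).** *Fix $\rho>0$ and let $\alpha=1/(2\max\{1,e^\rho-1\})$. Let $d$ be sufficiently large, $w\ge(\ln d)^5$ and $L=\lfloor\rho w\rfloor$. Let $\varepsilon^*$ be the infimum of the accuracies of joint estimators on the class of all data sets and queries with $n_Q\ge d$. Then*
$$c_1\,d^{-\alpha}(\ln d)^{-8}\le\varepsilon^*\le c_2\,d^{-\alpha}$$
*for constants $c_1,c_2>0$. When $\rho\le\ln2$, the logarithmic factor can be omitted.*

### 4.1 The estimator

Let $\bar q_v$ be the fraction of rows that receive an item of the union with value above $v$. Its mean is
$$q_v=1-(1-u_v/d)^{n_Q}.$$
The row indicators are negatively associated [2], so $\operatorname{Var}\bar q_v\le1/d$ and Hoeffding's inequality applies. Concavity gives $q_{v+1}\ge q_v/2$, and $n_Q\ge d$ gives $q_0\ge1-1/e$. Given an estimate $\hat F(v)$ of $1-q_v$, we output
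$$\hat n=\frac{\ln\hat F(v)}{\ln(1-u_v/d)}.\tag{5}$$
If $q_v$ is bounded away from 0 and 1, a small additive error $\epsilon$ in $\hat F(v)$ gives relative error $O(\epsilon)$ in $\hat n$.

To obtain $\hat F(v)$, we must test whether a count is zero after seeing only a thinned copy of it. The first case below is the Good–Toulmin estimator [7, 3]. The second is an explicit form of the three-lines bound in [12, 1].

**Lemma 6 (Undoing erasures).** *Let $0<p<1$, $t=1/p-1$ and $s>0$. There is a function $g$ with the following properties for all $m\ge0$ and $Y\sim\mathrm{Bin}(m,p)$.*

- *If $t\le1$, then $|g|\le1$ and $\mathbb Eg(Y)=1(m=0)$.*
- *If $t>1$, then $|g|\le e^{s(t-1)}$ and $|\mathbb Eg(Y)-1(m=0)|\le e^{-s}$.*

*Proof.* For $t\le1$, take $g(y)=(-t)^y$. For $t>1$, let $\mu$ be harmonic measure at the point 1 for the strip $0<\Re\zeta<t$. The function
$$G_m(\zeta)=\Big(\frac{\zeta-1}{\zeta+1}\Big)^me^{s(\zeta-1)}$$
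is bounded and analytic on the closed strip, so $\int G_m\,d\mu=G_m(1)=1(m=0)$. On the line $\Re\zeta=0$ we have $|G_m|=e^{-s}$.

On the line $\Re\zeta=t$, the number $\beta(\zeta)=1-2/(p(\zeta+1))$ has modulus 1, and $\mathbb E\beta^Y=((\zeta-1)/(\zeta+1))^m$. Take $g(y)=\Re\int_{\Re\zeta=t}\beta^ye^{s(\zeta-1)}\,d\mu$. □

*Proof of the upper bound in Theorem 5.* Put $p=e^{-\rho}-1/\ln d$. In each row, draw $Z'\sim\mathrm{Bin}(w,p)$ and keep a uniformly random set of $Z'$ clean registers.

The number $Z$ of clean registers has mean at least $e^{-\rho}w-O(1)$. McDiarmid's and Hoeffding's inequalities give $P(Z'>Z)\le\exp(-\Omega(w/\ln^2d))=o(1/d)$. The clean set is uniform given its size, and it is independent of the hashes of the items and queried labels. Up to an event of probability $o(1)$, we may therefore treat every register as kept independently with probability $p$.

Consider the sketch built from the queried labels alone. Let $m_r(v)$ be the number of its registers in row $r$ that exceed $v$. Let $y_r(v)$ be the number of kept registers in row $r$ of the actual sketch that exceed $v$. The two sketches agree on clean registers. Given the hashes of the items and queried labels, the variables $y_r(v)\sim\mathrm{Bin}(m_r(v),p)$ are thus independent across rows. Also, $1-\bar q_v$ is the fraction of rows with $m_r(v)=0$.

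Apply Lemma 6 with $e^s=d^{1/(2t)}$, and set $\hat F(v)=d^{-1}\sum_rg(y_r(v))$. Since $t=e^\rho-1+O(1/\ln d)$, for each $v$ we get
$$\mathbb E\big(\hat F(v)-(1-q_v)\big)^2=O(d^{-2\alpha}).\tag{6}$$

Choose $\hat v$ as the least $v\geq 0$ for which at most $pd/4$ rows have $y_r(v)>0$. The fraction of such rows is nonincreasing in $v$. Its conditional mean lies in $[p\bar q_v,\bar q_v]$, and its conditional variance is at most $1/d$. Let $a\ge1$ be the least level with $q_a\le1/2$, and $b$ the least level with $q_b\le p/8$. Chebyshev's inequality at levels $a-1$ and $b$ shows that $a\le\hat v\le b$ with probability $1-O(1/d)$.

On $[a,b]$ we have $p/16\le q_v\le1/2$. So $n_Qu_v/d$ lies between two positive constants there, and the interval contains $O(1)$ levels. By (6) and a union bound over these levels, (5) at level $\hat v$ has accuracy $O(d^{-\alpha})$. □

### 4.2 The lower bound

We construct two overlap patterns that have different union sizes but look alike on the clean registers. For integers $j\le k$, let $H(y|m)$ be the probability that a uniform $m$-subset of $\{1,\dots,k\}$ meets a fixed $j$-subset in $y$ points. The next lemma is proved in Appendix C.

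**Lemma 7 (A nearly invisible perturbation).** *Fix $p\in(0,1/2)$ and $t=1/p-1$. For large $s$, let $k=\lceil64ts^3\rceil$ and $j=\lceil(p+1/s)k\rceil$. There are $\Delta_1,\dots,\Delta_k\in[-1,1]$ such that, uniformly in $1\le y\le j$,*
$$\Big|\sum_{m=1}^k\Delta_m\Big|\ge\frac{e^{-s}}2,\qquad\sum_{m=1}^k\Delta_mH(y|m)=O(ke^{-st}).$$

*Proof of the lower bound in Theorem 5.* We use the two-point method of Appendix B.2. Generate the items of each row by a Poisson process in time. An item arriving at time $T<1$ has value $\lceil-\log_2T\rceil$, and later arrivals are discarded. This is the same as hashing a Poisson number of items.

First suppose $\rho\le\ln2$. Query one label, leave the others empty, and use rates $\Lambda$ and $\Lambda(1+c/\sqrt d)$. Each signal register is a function of the first arrival time, so the total Kullback–Leibler (KL) divergence is $O(c^2)$. Take $c$ small, and take $\Lambda$ large enough that the sizes concentrate. This gives $\varepsilon^*=\Omega(d^{-1/2})$.

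Now suppose $p=e^{-\rho}<1/2$. Define $s$ by $e^{2st}=d(\ln d)^{10}$, and take $k,j,\Delta$ from Lemma 7. Let $|Q|=k$. Under hypothesis $\pm$, for each $m=1,\dots,k$, items belonging to a uniform $m$-subset of $Q$ arrive at rate $\Lambda(2\pm\Delta_m)$. Then $n_Q$ is Poisson with mean $d\Lambda(2k\pm\sum_m\Delta_m)$. For large $\Lambda$, accuracy $e^{-s}/(10k)$ separates the hypotheses. Since $t>1$ and $k=O(\ln^3d)$, this accuracy is $\Omega(d^{-\alpha}(\ln d)^{-8})$.

Give the outside labels private sets, the same under both hypotheses. Make them so large that, with probability $0.99$, every register that is not clean has the value it would have without the queried labels.

The expected fraction of clean registers is $(1-1/w)^{L-k}=p+O(s^{-2})$. By McDiarmid's inequality, the fraction in a row is at most $p+1/(2s)$ except with probability $e^{-\Omega(w/s^2)}$. In that case, more than $j$ queried labels land in clean registers with probability at most $e^{-k/(2s^2)}$. Both probabilities are $o(1/d)$. So with probability $1-o(1)$, each row has a $j$-set $W\subseteq Q$, determined by the label hashes, that contains all its queried labels with clean registers.

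Reveal the label hashes and the sketch of the outside labels. In each row, also reveal the arrival times of the items that meet $W$, with their label sets restricted to $W$. Stop at the first item that belongs to all of $W$. Later items cannot change a clean register. Outside the exceptional events above, the revealed data thus determine the sketch.

Items meeting $W$ in $y\ge1$ labels arrive at rate $\Lambda\gamma_\pm(y)$, where
$$\gamma_\pm(y)=\sum_{m=1}^k(2\pm\Delta_m)H(y|m)\ge\sum_{m=0}^kH(y|m)=\frac{k+1}{j+1}\ge1.$$
The equality holds because a uniform $m\in\{0,\dots,k\}$ makes $y$ uniform on $\{0,\dots,j\}$. Given $y$, the restricted label set is uniform under both hypotheses.

Since $\gamma_+(j)\geq 1$, the expected stopping time is at most $1/\Lambda$. The KL divergence per unit time is at most $\Lambda\sum_y(\gamma_+(y)-\gamma_-(y))^2/\gamma_-(y)$. By Lemma 7, the divergence over all rows is $O(dk^3e^{-2st})=O(1/\ln d)$. Pinsker's inequality shows that the observations are within total variation $1/10$ for large $d$. □

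## 5 AGGREGATIONS WITHOUT THE LABEL LIST

Fix $\rho$, $k$, $d$ and a bound $N\ge10^5d$. Say that an estimator for the aggregate construction *succeeds* if it has accuracy $1/10$ on all data sets and queries with $|Q|=k$ and $d\le n_Q\le N$. In this section, "large $w$" means sufficiently large in terms of these four parameters. By Theorem 5, a joint estimator succeeds at a depth that depends only on $\rho$.

### 5.1 Limitations of merging

**Theorem 8 (Cost of merging).** *If $d\le e^{\rho k}/100$, then for large $w$ no merging estimator succeeds.*

*Proof.* Let all queried labels hold the same set, of size $d$ or $2d$. Give the outside labels very large private sets. The probability that all signal registers in a row are clean tends to $e^{-\rho k}$. So with probability at least $0.97$, every merged value is determined by the outside labels alone. The non-signal registers always are. The two observations are therefore within total variation $1/10$. □

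### 5.2 A better local estimator

We estimate the background separately in each row, which removes the difficulty caused by overlap. We then invert the noise on a short arc of the unit circle, as is done for bit flips in [1, 12].

**Theorem 9 (Local upper bound).** *There is a constant $c_3$ such that, if $d\ge\exp(c_3k^{1/3})\ln\ln N$, then for large $w$ some local estimator succeeds.*

*Proof.* Condition on all item hashes, and fix a row and a level $v$. Suppose $m$ queried labels and $a$ outside labels have an item with value above $v$ in this row. Put $K=e^{-a/w}\in[e^{-\rho},1]$.

Let $z$ be the number of queried labels whose register is at most $v$. Let $\hat K$ be the fraction of the row's registers that are at most $v$, clipped to $[e^{-\rho},1]$. As $w\to\infty$, the signal columns are distinct with probability tending to 1. Any $i\le k$ given columns avoid the $a$ labels with probability $(1-i/w)^a=K^i+o(1)$. So $z$ is within total variation $o(1)$ of $\mathrm{Bin}(k-m,K)$. Also $\hat K-K\to0$ in probability. Both statements are uniform in $a$ and $m$.

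For $\omega=e^{i\theta}$, define
$$\psi_\omega(z,K)=\omega^k\big(1+(\bar\omega-1)/K\big)^z.$$
Under the binomial law, $\mathbb E\psi_\omega=\omega^m$. Since $|1+(\bar\omega-1)/K|^2\le1+\theta^2/K^2$, we have $|\psi_\omega|\le\exp(e^{2\rho}k\theta^2/2)$.

Let $\delta=10^{-3}$ and $\theta_0=k^{-1/3}$. Let $G$ be the outer function on the unit disc with boundary modulus $\delta^{-(\pi-\theta_0)/\theta_0}$ for $|\theta|\le\theta_0$ and $\delta$ elsewhere. Its log modulus has mean zero, so $G(0)=1$ and $\frac1{2\pi}\int_{-\pi}^\pi\omega^mG(\omega)\,d\theta=1(m=0)$. Hence
$$g(z,K)=\Re\,\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\psi_\omega(z,K)\,G(\omega)\,d\theta$$
estimates $1(m=0)$ with bias at most $\delta$. It is bounded by $\exp(O(k^{1/3}))$ and continuous in $K$. For large $w$, the observable quantity $g(z,\hat K)$ has bias at most $2\delta$.

Let $\hat F(v)$ be its average over the rows, which are conditionally independent. Apply Hoeffding's inequality to $\hat F(v)$ and to $\bar q_v$, with a union bound over $0\le v\le\log_2N$. With probability at least $2/3$, we have $|\hat F(v)-(1-q_v)|\le4\delta$ at all these levels.

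Let $\hat v$ be the least level with $\hat F(\hat v)\ge1/2$. It exists because $q_v\le2/d$ at the top level. It is positive because $q_0\ge1-1/e$. Hence $1/4-2\delta\le q_{\hat v}\le1/2+4\delta$, and (5) has relative error below $1/10$. □

### 5.3 Impossibility result

No local estimator can reduce the depth to a polynomial in $k$. The basic step hides the label set of one item under false positives. It follows the moment matching argument in [1] and is proved in Appendix C.

**Lemma 10 (Hiding one item).** *There is an absolute constant $c_4$ with the following property. Let $n\ge1$ be an integer, $0<\eta\le1/2$ and $k\ge c_4n^3/\eta$. There are random subsets $J_0,J_1$ of $\{1,\dots,k\}$ with $P(J_0=\emptyset)=0$ and $1/3\le P(J_1=\emptyset)\le1/2$ such that*
$$\mathrm{TV}(J_0\cup E,\ J_1\cup E)\le(k+1)e^{-n}.$$
*Here $E$ is independent of them and contains each element independently with probability $\eta$.*

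A column holds only $\rho$ outside labels on average, and their noise must cover every item in the row. We spend half of them on a fixed range of levels. The other half overlap the queried sets, so that they follow the rare items with higher values.

**Theorem 11 (Local lower bound).** *There is a constant $c_5>0$ such that, if $k$ is sufficiently large and $d\le\exp(c_5k^{2/7})$, then for large $w$ no local estimator succeeds.*

*Proof.* Let $m=\lfloor ck^{1/7}\rfloor$, $n=m^2$ and $\eta=1-e^{-\rho/(9m)}$. Since $n^3/\eta=O(m^7)$, Lemma 10 applies for a small constant $c$.

Put $\Lambda=10^4$ and create $\mathrm{Poisson}(d\Lambda)$ *shared* items. Under hypothesis $i\in\{0,1\}$, the queried labels of each shared item form an independent copy of $J_i$. Then $n_Q$ is Poisson, with mean $d\Lambda$ under hypothesis 0 and mean in $[d\Lambda/2,\,2d\Lambda/3]$ under hypothesis 1. It is within 5% of its mean with probability at least $0.99$, so accuracy $1/10$ separates the hypotheses.

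The outside labels are generated in the same way under both hypotheses. Split them, up to rounding, as follows.

- Group 0 contains half of them. Each takes every shared item independently with probability $1/m$.
- For $v=1,\dots,m$, group $v$ contains a fraction $1/(2m)$. Each of its labels has $\mathrm{Poisson}(d2^v)$ private items.

Condition on the rows and values of the shared items. The rows of the sketch are then independent. Within a row, call the largest value of a label's items its *height*. The heights of outside labels are independent, identically distributed within each group, and zero with positive probability.

As $w\to\infty$, the signal columns become distinct. The numbers of outside labels of each height $v\ge1$ in each signal column converge in total variation to independent Poisson variables. Write $\nu_v$ for the mean at height $v$.

The non-signal registers are asymptotically independent of these counts. To see this, consider a group of $L'$ labels, and condition on the $T=O_p(1)$ of them that have positive height and lie in signal columns. The number with positive height in other columns is $\mathrm{Bin}(L'-T,\kappa)$. Here $\kappa$ is either zero or tends to a constant in $(0,1)$. This law is within total variation $o(1)$ of $\mathrm{Bin}(L',\kappa)$. Given these numbers for all groups, the non-signal registers have a law that depends on neither the signal registers nor the hypothesis. It therefore suffices to compare the signal registers in the Poisson limit.

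Call a row *good* if at most $m$ of its shared items have value above $m$. A row fails to be good with probability at most $(\Lambda2^{-m})^m$. In a good row, $\nu_v\ge\rho/(9m)$ at every level $v$ that holds a shared item:

- If $v\le m$, group $v$ contributes $\frac{\rho}{2m}(e^{-1}-e^{-2})$.
- If $v>m$, group 0 contributes at least $\frac\rho2\cdot\frac1m(1-\frac1m)^{m-1}\ge\frac{\rho}{2em}$.

Let $A_v$ be the set of queried labels that have a shared item of value $v$ in the row, or whose column contains an outside label of height $v$. In the limit, the sets $A_v$ are independent and determine the signal registers. Each $A_v$ is the union of the label sets of its shared items and an independent set containing each label with probability $1-e^{-\nu_v}$. At occupied levels of a good row this probability is at least $\eta$, so that set is the union of a copy of $E$ and another independent set.

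Switch the shared items from $J_0$ to $J_1$ one at a time. By Lemma 10, each switch in a good row costs at most $(k+1)e^{-m^2}$ in total variation. Averaging over the conditioning, the observations are within
$$d\Lambda(k+1)e^{-m^2}+d(\Lambda2^{-m})^m+o(1)$$
of each other. Since $m^2=\Theta(k^{2/7})$, this is below $1/10$ for small $c_5$ and large $k$ and $w$. □

## 6 DISCUSSION

The value of the label list depends on the query. For a single label in the setting of Theorem 3, it saves less than half the depth of a wide sketch. For unions, it removes a superpolynomial dependence on the number of queried labels, at the cost of hashing every label in every row at query time.

Our lower bounds concern estimation from Count-HLL and do not limit other sketches. In particular, Theorem 5 shows that a uniform $d^{-1/2}$ guarantee for unions above load $\ln2$ requires a change in construction.

Three questions remain. The first is the true exponent between $2/7$ and $1/3$ for local estimators. The second is the logarithmic factor in Theorem 5. The third is the exact worst-case efficiency when the set sizes are fixed instead of Poisson.

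## A TABLE OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $d,\ w$ | Depth and width |
| $L,\ \rho$ | Number of labels, labels per column |
| $Q,\ k,\ n_Q$ | Query, its number of labels, its union size |
| $u_v$ | $2^{-v}$ |
| $\lambda,\ B$ | Rate of the queried label, background rate |
| $\Phi(v),\ F_v$ | Cdfs of non-signal and signal registers |
| $I_{\rm marg},\ I_{\rm orac}$ | Information with $B$ hidden and with $B$ revealed |
| $q_v$ | Probability that a row has a union item with value above $v$ |
| TV | Total variation distance |

## B STATISTICAL CONCEPTS

### B.1 Optimal asymptotic variance

Consider an i.i.d. model that is differentiable in quadratic mean and has a continuous, nonsingular information matrix $\mathcal I$. The local asymptotic minimax theorem says that no estimator of coordinate 0 has limiting local worst-case scaled squared error below $(\mathcal I^{-1})_{00}$ [15, Chapter 8]. A discretized one-step update of any $\sqrt d$-consistent estimator is asymptotically normal with this variance [15, §5.7].

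The model of Section 3 qualifies, since its probabilities are smooth in the rates and its scores are locally bounded. For a starting estimator, use the rows in which label $\ell$ is alone in its column. The fraction of these in which its register is zero estimates $e^{-\lambda_\ell}$.

### B.2 The two-point method

Take two distributions on inputs, and two ranges for $n_Q$ such that no number is within relative error $\varepsilon$ of both. Suppose each distribution, with probability at least $0.99$, gives an admissible input with $n_Q$ in its own range. An estimator with accuracy $\varepsilon$ then identifies the distribution with probability at least $0.65$ under each. This is impossible if the observations are within total variation $1/10$.

## C PROOFS

**Proof of Lemma 1.** Let $\hat f$ be the empirical pmf of the signal registers. Let $\hat\Phi$ be the empirical cdf of the other registers, with ratios $\hat\phi_v$. We work on the event $\hat\Phi(0)\ge\Phi(0)/2$, whose probability tends to 1.

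View (1) as a function $s_v(\lambda',\phi)$. For $\lambda'$ near $\lambda$ and any $\phi\in[0,1]$, we have $1-e^{-\lambda'u_v}\phi=\Omega(u_v)$. Hence $s_v$ and its first two $\lambda'$-derivatives are bounded uniformly in $v$ and $\phi$, and $\partial_\phi s_v=O(1/u_v)$. Define
$$U(\lambda')=\sum_v\hat f_v\,s_v(\lambda',\hat\phi_v).$$

The likelihood in [14] uses $(1-u_v/d)^{d\lambda'}$ in place of $e^{-\lambda'u_v}$. This multiplies each occurrence of $u_v$ in the score by $1+O(1/d)$, so its estimating function is $U+O(1/d)$. That function is decreasing. Moreover $U'(\lambda)\to-I_{\rm marg}$ in probability, and $U''$ is bounded. Once we show $\sqrt d\,U(\lambda)=O_p(1)$, it follows that
$$\sqrt d(\hat N_{c\ell}/d-\lambda)=\sqrt d\,U(\lambda)/I_{\rm marg}+o_p(1).\tag{7}$$

Write $U(\lambda)=\sum_v\hat f_vs_v+\sum_{v\ge1}D_v$, where $D_v=\hat f_v\,(s_v(\lambda,\hat\phi_v)-s_v)$. Put
$$e_v(x)=1(x\le v-1)-\phi_v1(x\le v).$$
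Under $\Phi$ these functions are centered and orthogonal, with variances $\Phi(v)\phi_v(1-\phi_v)=O(u_v)$. If $\bar e_v$ denotes the average over non-signal registers, then $\hat\phi_v-\phi_v=\bar e_v/\hat\Phi(v)$. Independence of the rows gives $\|\bar e_v\|_2=O(\sqrt{u_v/d})$.

If $u_v\ge1/d$, then $\|\hat f_v\|_2=O(u_v)$, and Cauchy–Schwarz gives $\sqrt d\,\mathbb E|D_v|=O(\sqrt{u_v})$. If $u_v<1/d$, boundedness of the score gives $\sqrt d\,\mathbb E|D_v|=O(\sqrt d\,u_v)=O(\sqrt{u_v})$. These bounds are summable uniformly in $d$, so the delta method applies term by term. Up to $o_p(d^{-1/2})$, the sum $\sum_vD_v$ is thus the average over non-signal registers of
$$\tau(x)=\sum_{v\ge1}\frac{F_vu_ve^{-\lambda u_v}}{(1-r_v)\Phi(v)}\,e_v(x).$$
Using $F_v\le\Phi(v)$, $1-\phi_v\le1-r_v$ and $e^{-2\lambda u_v}\phi_v\le r_v$, orthogonality gives
$$\operatorname{Var}\tau\le\sum_{v\geq 1}\frac{u_v^2F_vr_v}{1-r_v}=I_{\rm marg}.$$

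So $U(\lambda)$ is asymptotically an average of i.i.d. centered row terms $S+\bar\tau$. Here $S$ is the score of the signal register, with variance $I_{\rm marg}$, and $\bar\tau$ is the mean of $\tau$ over the other $w-1$ registers.

Functions of two different registers in a row have correlation at most $1/(w-1)$ in absolute value. Indeed, the registers are independent given the hashes. Their conditional means are functions of the indicator vectors $\xi,\xi'$ of the outside labels in the two columns. The pairs $(\xi_\ell,\xi'_\ell)$ are independent, each with correlation $-1/(w-1)$. Let $\chi_A$ be the product of the standardized indicators over a set $A$ of labels. Then
$$\mathbb E\,\chi_A(\xi)\chi_{A'}(\xi')=1(A=A')\,(-1/(w-1))^{|A|}.$$
Expanding in this orthonormal basis proves the claim.

Hence $|\operatorname{Cov}(S,\bar\tau)|\le I_{\rm marg}/(w-1)$ and $\operatorname{Var}\bar\tau\le2I_{\rm marg}/(w-1)$. The central limit theorem and (7) finish the proof. □

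**Proof of Lemma 7.** We start from the extremal function for the three-lines bound, following [12]:
$$f(z)=\exp\Big(-s\,\frac{1+z}{1-z}\Big)=\sum_{m\ge0}b_mz^m.$$
It is bounded by 1 on the unit disc, so the real numbers $b_m$ lie in $[-1,1]$. Let $a=1-1/s$ and $D=\lceil4ts^2\rceil$. Set $\Delta_m=b_ma^m$ for $0\le m\le D$, and $\Delta_m=0$ otherwise. Write $P(z)=\sum_m\Delta_mz^m$ and $p_1=j/k$. For large $s$, $p_1\le p+2/s\le1/2$.

We first show that
$$P(z)=O(e^{-st})\quad\text{whenever }|z-(1-p_1)|\le p_1+\frac1{2s}.\tag{8}$$
For such $z$ we have $|az-(1-x)|<x$, where $x=1/s+ap_1\le p+3/s$. It follows that $\Re\frac{1+az}{1-az}>1/x-1=t-O(1/s)$, and so $f(az)=O(e^{-st})$. Also $|az|\le1-1/(2s)$, so $|P(z)-f(az)|\le2se^{-D/(2s)}=O(e^{-st})$. This proves (8).

Since $\Delta_0=e^{-s}$ and $t>1$, the first claim of the lemma follows from (8) at $z=1$.

For the second, let $|\zeta|=|\omega|=1$, and put $X=1-p_1+p_1\zeta$ and $Y=1-p_1+p_1\omega$. Consider
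$$T(\zeta,\omega)=\sum_{m=0}^D\Delta_mX^mY^{k-m}.$$

- If $|Y-1|\le1/(4s)$, then $|X/Y-X|\le1/(2s)$. By (8), $|T|\le|P(X/Y)|=O(e^{-st})$.
- Otherwise, $|Y|^2=1-\frac{1-p_1}{p_1}|Y-1|^2\le1-\frac1{16s^2}$. Then $|T|\le(D+1)e^{-(k-D)/(32s^2)}=O(e^{-st})$.

Every coefficient of $T$ is therefore $O(e^{-st})$. The coefficient of $\zeta^y\omega^{j-y}$ is
$$\binom kjp_1^j(1-p_1)^{k-j}\sum_m\Delta_mH(y|m).$$
The prefactor is at least $1/(k+1)$, because $j$ is the mode of $\mathrm{Bin}(k,p_1)$. Finally, $H(y|0)=0$ for $y\ge1$. □

**Proof of Lemma 10.** Nisan and Szegedy [10] show that a polynomial within $1/3$ of $1(x=0)$ at every $x\in\{0,\dots,D\}$ has degree $\Omega(\sqrt D)$. Choose $D=\Theta(n^2)$ so that no polynomial of degree below $n$ has this property. Linear programming duality gives $\psi:\{0,\dots,D\}\to\mathbb R$ that is orthogonal to all polynomials of degree below $n$, with $\|\psi\|_1=1$ and $\psi(0)>1/3$. Its positive and negative parts $\psi_\pm$ each have mass $1/2$.

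Let $|J_0|$ have law $2\psi_-$ and $|J_1|$ have law $|\psi|$. Let each set be uniform given its size. The probabilities of the empty set are as claimed, and the two size laws differ by $\psi$.

By symmetry, it suffices to compare the numbers of elements outside $J_i\cup E$. Their characteristic functions differ by $z^{k-D}P(z)$, where
$$z=\eta+(1-\eta)e^{i\theta},\qquad P(z)=\sum_x\psi(x)z^{D-x}.$$
The polynomial $P$ has a zero of order at least $n$ at 1. On the unit disc, $|P|\le1$ and $|P^{(n)}|\le D^n$.

- If $|\theta|\le n/(e^2D)$, Taylor's theorem gives $|P(z)|\le(eD|\theta|/n)^n\le e^{-n}$.
- For all other $\theta\in[-\pi,\pi]$, we have $|z|^2=1-2\eta(1-\eta)(1-\cos\theta)\le1-\Omega(\eta/n^2)$. So $|z|^{k-D}\le e^{-n}$ when $c_4$ is large.

By Fourier inversion, each of the $k+1$ probabilities differs by at most $e^{-n}$. □
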